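# Blended Conditional Gradients for Monotone Operators: a linear rate that depends only on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a blended conditional gradient method for monotone variational inequalities over a compact convex set $P\subseteq\mathbb R^d$. This class includes convex minimization and convex–concave saddle point problems. Like the Frank–Wolfe algorithm, the method evaluates the operator $F$ only at convex combinations of known vertices, and passes only the values $F(x)$ to the linear programming (LP) oracle. For every Lipschitz monotone $F$, it reaches relative Frank–Wolfe gap $\varepsilon$ with $O(d\log(d/\varepsilon))$ LP calls and $O(d^2\log^2(d/\varepsilon))$ evaluations. No strong monotonicity and no condition measure of $P$ is involved. Among methods of this kind, the first count is optimal at high accuracy and the second is optimal up to logarithms, already for convex minimization. If a method may also average operator values, the product of the two counts is still $\Omega(d^3)$ for monotone operators.

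## 1 Introduction

Let $P\subseteq\mathbb R^d$ be compact and convex. Let $F\colon P\to\mathbb R^d$ be *monotone*, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in P$. We seek a point with small *Frank–Wolfe gap*
$$\operatorname{gap}(x):=\max_{v\in P}\langle F(x),x-v\rangle .$$
For $F=\nabla f$ with $f$ convex, the gap bounds $f(x)-\min_P f$. For the gradient field of a convex–concave function, it bounds the duality gap.

The blended conditional gradient algorithm (BCG) of Braun, Pokutta, Tu and Wright [3] splits minimization between two modules. An LP oracle, called with the current gradient, supplies new vertices. An exchangeable *simplex descent oracle* adjusts the weights of the known ones. This design raises a basic question: how much can be gained by choosing the weights well, and how much work on them does this take?

BCG is fast in experiments, but its linear rate needs strong convexity and depends on the pyramidal width of $P$. That width can be exponentially small even for 0/1 polytopes [23]. The analysis also rests on the decrease of $f$, which has no counterpart for a general monotone operator.

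To make the question precise, we call an algorithm a *CG method* if

1. it evaluates $F$ (and $f$, if present) only in the convex hull of the starting point and earlier LP answers, and its output lies in this hull;
2. every LP objective is a value $F(x)$ that it has evaluated.

The vanilla, away-step, pairwise, fully-corrective and blended algorithms are CG methods. An *averaging method* may also use convex combinations of evaluated values as LP objectives. Such restrictions arise naturally. In a game, the oracle may only compute best responses to actual strategies. In traffic assignment, it computes shortest paths for actual travel times.

In this work we determine, up to logarithms, the complexity of CG methods at high accuracy. About $d$ LP calls and about $d^2$ evaluations are necessary and sufficient, for minimization and for monotone operators alike.

### Related work

Linear rates for away-step, pairwise and blended methods depend on the geometry of $P$ [17, 3]. Much less is known for monotone operators. Frank–Wolfe iterations for them go back to Hammond [12], and fully-corrective ones to Lawphongpanich and Hearn [18]. Gidel, Jebara and Lacoste-Julien [8] prove a linear rate for saddle point problems when strong convexity dominates the coupling by a factor depending on the geometry of $P$. Harks [13] gives recent bounds for open-loop steps. To our knowledge, no CG method was known to solve all Lipschitz monotone problems with $\operatorname{poly}(d,\log(1/\varepsilon))$ oracle calls.

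With arbitrary LP objectives, polynomial bounds follow from the equivalence of optimization and separation [9]. Dual and cutting-plane schemes exploit additional access to the problem [6, 16, 19]. The closest result is due to Halbey, Welzel and Pokutta [11]. They minimize a Lipschitz convex function with $O(d\log(d/\varepsilon))$ feasible first-order queries and $O(d^2\log d\,\log(d/\varepsilon))$ LP calls in arbitrary directions. We save a factor $d\log d$ in LP calls, use only true operator values, and cover monotone operators. In exchange, we assume a Lipschitz operator and use more evaluations, which we show a CG method cannot avoid.

Several ingredients are borrowed. Determinant potentials for counting oracle calls come from Vaidya [24]. Dong et al. [7] measure the growth of an inner approximation by a barrier. Our frames are approximate $\ell_1$ Lewis positions [20], computed as in [5]. We use the homogenization of monotone maps of Andersen and Ye [1]. Our invariant is a discrete analogue of the decay of the gap under best-response dynamics [15].

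### Contribution

**Volumetric Blended Conditional Gradients (VBCG).** We give a CG method that uses $O(d\log(d/\varepsilon))$ LP calls and $O(d^2\log^2(d/\varepsilon))$ evaluations for every Lipschitz monotone operator (Theorem 3.1). The new idea is to solve a variational inequality over a small cap of weight changes. By monotonicity, its solution is safe against the whole cone spanned by the cap. A vertex outside this cone increases a volume by a constant factor.

**A rate without problem constants.** With an initial simplex and exact subproblem solutions, the method is parameter-free and affine-invariant. It achieves $\operatorname{gap}(x_t)\le 6d\,e^{-t/(64(d+1))}\operatorname{gap}(x_0)$ for every continuous monotone operator (Theorem 3.2).

**Lower bounds.** Even averaging methods need $\Omega(d\log(1/\varepsilon))$ LP calls (Theorem 5.2). CG methods need $\Omega(d^2)$ gradients, however many LP calls they make. For averaging methods on monotone problems, the product of the two counts is $\Omega(d^3)$ (Theorem 5.3).

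### Outline

Section 2 introduces the potential and the two oracles. Section 3 presents and analyzes VBCG, and Section 4 implements its inner oracle. The lower bounds are in Section 5. Two linear-algebraic lemmas are proved in the appendix.

## 2 Preliminaries

Norms are Euclidean, logarithms are natural, and $\Delta^n$ is the probability simplex in $\mathbb R^n$. We count oracle calls and assume exact real arithmetic. LP answers are called vertices even if $P$ is not a polytope.

Suppose that $P$ has diameter at most $D$, that $\|F\|\le G$, and that $F$ is $L$-Lipschitz. Put $M:=\max\{GD,LD^2\}$. Translating and rescaling divides the gap by $M$ and gives a *normalized* problem: the starting point is $x_0=0\in P$, and $D=G=L=1$. In a normalized problem, for every $v\in P$,
$$x\mapsto\langle F(x),x-v\rangle\ \text{ is 2-Lipschitz and has absolute value at most }1. \tag{1}$$
The same then holds for $\operatorname{gap}$.

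Let $k:=d+1$ and $\hat v:=(1,v)\in\mathbb R^k$, with coordinates numbered $0,\dots,d$. An active list $S=(v_1,\dots,v_m)$ of points of $P$, repetitions allowed, carries positive weights $\lambda$. We do not normalize them. Define
$$A(\lambda):=\sum_i\lambda_i,\qquad x(\lambda):=\frac{\sum_i\lambda_iv_i}{A(\lambda)},\qquad X(\lambda):=\sum_i\lambda_i\hat v_i .$$
With $A=A(\lambda)$ and $x=x(\lambda)$, put $\Psi(\lambda):=A\,(-\langle F(x),x\rangle,\,F(x))\in\mathbb R^k$. Then
$$\langle\Psi(\lambda),\hat v\rangle=-A\langle F(x),x-v\rangle . \tag{2}$$
For other weights $\lambda'$ with mass $A'$ and mean $x'$, this gives
$$\langle\Psi(\lambda)-\Psi(\lambda'),X(\lambda)-X(\lambda')\rangle=AA'\langle F(x)-F(x'),x-x'\rangle\ge0. \tag{3}$$

### 2.1 Volume and frames

For a finite family $C=(c_i)$ of nonzero vectors spanning $\mathbb R^k$, define
$$V(C):=\max\Big\{\log\Big|\det\sum_ic_iu_i^\top\Big| \;:\; \|u_i\|\le1\text{ for all }i\Big\}.$$
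Let $\kappa:=1/128$. A *frame* of $C$ consists of an invertible matrix $E$, numbers $w_i>0$ and vectors $u_i$ with
$$c_i=w_iEu_i,\qquad \sum_iw_iu_iu_i^\top=I,\qquad e^{-\kappa/k}\le\|u_i\|\le1 .$$
In particular, $E=\sum_ic_iu_i^\top$.

**Lemma 2.1.** *Every such family has a frame, and every frame satisfies $V(C)\le\log|\det E|+\kappa$.*

**Lemma 2.2.** *Fix a frame and a set $J$ of indices, and let $h:=\sum_{i\in J}w_i\|u_i\|^2u_i$. Let $\|\xi\|\le1/2$ and $z\in\mathbb R^k$. Form $C'$ by multiplying $c_i$ by $1+\langle u_i,\xi\rangle$ for $i\in J$, and appending $Ez$ if $z\neq0$. Then*
$$V(C')-V(C)\ge\langle h,\xi\rangle-\|\xi\|^2+\log\Big(1+\frac{\|z\|}{1+\|\xi\|}\Big)-\kappa .$$

Our family consists of the vectors $\lambda_i\hat v_i$, whose indices form $J$, and the auxiliary vectors $\rho e_1,\dots,\rho e_d$ for a small $\rho>0$. The latter make the family span $\mathbb R^k$, and they are omitted when $\rho=0$.

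Let $E_S:=\sum_{i\in J}\lambda_i\hat v_iu_i^\top$. Only auxiliary vectors contribute to $E-E_S$. Hence for every $z$,
$$(E-E_S)z\ \text{ has zeroth coordinate }0\text{ and norm at most }\rho\sqrt d\,\|z\|. \tag{4}$$

### 2.2 Simplex Equilibrium Oracle

A frame parametrizes changes of the weights. For $\|\xi\|\le1/8$, let
$$\lambda^\xi_i:=\lambda_i(1+\langle u_i,\xi\rangle)>0,\qquad\text{so that}\qquad X(\lambda^\xi)=X(\lambda)+E_S\xi .$$
Define a cap and a local operator by
$$B:=\{\xi:\|\xi\|\le\tfrac18,\ \langle h,\xi\rangle\ge\tfrac1{16}\},\qquad H(\xi):=E_S^\top\big(\Psi(\lambda^\xi)-\Psi(\lambda)\big).$$
By (3), $H$ is monotone. Since $H(0)=0$, we have $\langle H(\xi),\xi\rangle\ge0$.

The cap has nonempty interior. Indeed, $p:=E^\top e_0=\sum_{i\in J}\lambda_iu_i$ satisfies $\|p\|\le A$ and $\langle p,w_iu_i\rangle=\lambda_i$ for $i\in J$. Thus $\langle p,h\rangle=\sum_{i\in J}\lambda_i\|u_i\|^2>0.9A$, and so $\|h\|>0.9$.

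> **Oracle 1** (Simplex Equilibrium Oracle $\operatorname{SiEO}$)
>
> **Input:** $S$, $\lambda$, a frame, tolerance $\delta\ge0$.
>
> **Output:** $\xi\in B$ with $\langle H(\xi),\xi-z\rangle\le\delta$ for all $z\in B$.

A continuous map on a nonempty compact convex set always has an exact solution of its variational inequality [14]. So the oracle is well defined for continuous $F$, even with $\delta=0$. It involves $F$ only on $\operatorname{conv}S$ and makes no LP calls. The property we use is
$$\langle H(\xi),z\rangle\ge\langle H(\xi),\xi\rangle-\delta\ge-\delta\qquad\text{for all }z\in B. \tag{5}$$

### 2.3 Weak-Separation Oracle

We access $P$ through the oracle of [4], with accuracy $K=1$ and a strict inequality.

> **Oracle 2** (Weak-Separation Oracle $\operatorname{LPsep}(c,x,\Phi)$)
>
> **Input:** objective $c$, point $x\in P$, threshold $\Phi$.
>
> **Output:** a vertex $v$ with $\langle c,x-v\rangle>\Phi$, or **false** if no point of $P$ has this property.

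One LP call implements it. Caching and early termination remain available, since any vertex beyond the threshold will do.

## 3 Volumetric Blended Conditional Gradients

Algorithm 1 maintains a number $\theta$ with
$$A(\lambda)\cdot\operatorname{gap}(x(\lambda))\le\theta . \tag{6}$$
Thus $\theta/A(\lambda)$ is a certified gap estimate. The number $\theta$ stays almost constant, and progress consists of increasing the mass $A(\lambda)$.

Each iteration proposes new weights and tests (6) for them. If the test fails, the violating vertex joins the active list while the iterate barely moves. In either case $V$ grows, and this eventually forces the mass to grow.

> **Algorithm 1** (VBCG)
>
> **Input:** $S,\lambda,\theta$ satisfying (6); parameters $\rho,\eta,\delta\ge0$; accuracy $\varepsilon$.
>
> While $\theta/A(\lambda)>\varepsilon$:
>
> 1. Compute a frame, and let $\xi$ be the output of $\operatorname{SiEO}$.
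> 2. Set $\theta\leftarrow\theta+3\eta$ and $y\leftarrow x(\lambda^\xi)$.
> 3. Let $v\leftarrow\operatorname{LPsep}(F(y),y,\theta/A(\lambda^\xi))$.
> 4. If $v=$ **false**, set $\lambda\leftarrow\lambda^\xi$. *(descent step)*
> 5. Otherwise let $\zeta:=E^{-1}\hat v$ and $z:=\zeta/(8\|\zeta\|)$.
>    - If $z\notin B$, set $\lambda\leftarrow\lambda^{-z}$ and append $v$ with weight $1/(8\|\zeta\|)$. *(exchange step)*
>    - If $z\in B$, append $v$ with weight $\eta$. *(Frank–Wolfe step)*
>
> **Output:** $x(\lambda)$.

**Theorem 3.1.** *Consider a normalized problem with $F$ monotone, and let $0<\varepsilon<1$. Put $N:=\lceil C_0k\log(2k/\varepsilon)\rceil$ for a sufficiently large absolute constant $C_0$. Run Algorithm 1 with*
$$S=(x_0),\quad\lambda=1,\quad\theta=1,\quad\eta=\frac1N,\quad\delta=\frac{\eta^2}8,\quad\rho=\frac{\varepsilon\eta^2}{6\sqrt d}.$$
*It returns a point with $\operatorname{gap}(x)\le\varepsilon$ after at most $N$ calls to $\operatorname{LPsep}$. With the implementation of Oracle 1 in Section 4, it is a CG method and evaluates $F$ at most $O(N^2)$ times.*

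Without normalization, gap $\varepsilon$ therefore costs $O(d\log(2dM/\varepsilon))$ LP calls.

*Proof.* Invariant (6) holds initially by (1). During the first $N$ iterations $\theta\le4$, so each of them starts with $A:=A(\lambda)<4/\varepsilon$. We show that each of these iterations preserves (6) and increases $V$ by at least $1/64$. Below, $\lambda$, $x$ and $\theta$ denote the values at the start of the iteration.

*Descent step.* The answer **false** certifies (6). Since $\xi\in B$, Lemma 2.2 gives an increase of at least $\frac1{16}-\frac1{64}-\kappa>\frac1{64}$.

*Exchange step.* The appended vector is $\hat v/(8\|\zeta\|)=Ez$, so $X(\lambda)$ changes by $(E-E_S)z$. By (4), the mass is unchanged and $x$ moves by at most $\rho\sqrt d/(8A)$. By (1), the left side of (6) grows by at most $\rho\sqrt d/4\le3\eta$.

Since $\|z\|=1/8$ and $z\notin B$, we have $\langle h,z\rangle<1/16$. Lemma 2.2, with $-z$ in place of $\xi$, gives an increase of at least
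$$-\frac1{16}-\frac1{64}+\log\frac{10}9-\frac1{128}>\frac1{64}.$$

*Frank–Wolfe step.* The mass grows by $\eta$, and $x$ moves by at most $\eta/(A+\eta)$. By (1), the left side of (6) grows by at most $3\eta$.

To bound the increase of $V$, put $\psi:=\Psi(\lambda^\xi)-\Psi(\lambda)$. By (2), the oracle's answer gives $\langle\Psi(\lambda^\xi),\hat v\rangle<-\theta-3\eta$, while (6) gives $\langle\Psi(\lambda),\hat v\rangle\ge-\theta$. Hence
$$\langle\psi,\hat v\rangle<-3\eta . \tag{7}$$
On the other hand, $\hat v=8\|\zeta\|Ez$ with $z\in B$. By (5),
$$\langle\psi,\hat v\rangle=8\|\zeta\|\big(\langle H(\xi),z\rangle+\langle\psi,(E-E_S)z\rangle\big)\ge8\|\zeta\|\big(-\delta+\langle\psi,(E-E_S)z\rangle\big). \tag{8}$$
The last $d$ coordinates of $\psi$ form the vector $A(\lambda^\xi)F(y)-AF(x)$, whose norm is at most $3A\le12/\varepsilon$. By (4), the right side of (8) is therefore at least
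$$-\|\zeta\|\big(8\delta+12\rho\sqrt d/\varepsilon\big)=-3\eta^2\|\zeta\| .$$
Comparing with (7) gives $\eta\|\zeta\|>1$. The appended vector is $E(\eta\zeta)$, so Lemma 2.2 gives an increase of at least $\log2-\kappa$.

It remains to bound the range of $V$. The initial family is $e_0,\rho e_1,\dots,\rho e_d$, so initially $V\ge d\log\rho$. At any time, every row of a matrix $\sum_ic_iu_i^\top$ with $\|u_i\|\le1$ has norm at most $A(\lambda)+\rho$. Hadamard's inequality gives $V\le k\log(A(\lambda)+\rho)$.

If the algorithm has not stopped after $N$ iterations, then $A(\lambda)<4/\varepsilon$, and consequently
$$\frac N{64}\le k\log\frac5{\varepsilon\rho}=k\log\frac{30\sqrt d\,N^2}{\varepsilon^2}.$$
The right side is $O(k\log C_0+k\log(2k/\varepsilon))$, a contradiction for large $C_0$. On termination, (6) gives $\operatorname{gap}(x)\le\varepsilon$.

Finally, by Lemma 4.1 below, each iteration uses $O(k\log(N/\varepsilon))=O(N)$ evaluations. ∎

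### 3.1 A parameter-free variant

The parameters serve only to handle inexact subproblems and active lists of low dimension. Without these two issues, no constant of the problem remains.

**Theorem 3.2.** *Let $P$ be full-dimensional and let $F$ be continuous and monotone. Start Algorithm 1 from the vertices of a full-dimensional simplex $\Sigma\subseteq P$, each with weight $1/k$, and let $x_0$ be their mean. Take $\theta=\operatorname{gap}(x_0)$ and $\rho=\eta=\delta=0$. Then the iterate after $t$ iterations satisfies*
$$\operatorname{gap}(x_t)\le e\Big(\frac{\operatorname{vol}P}{\operatorname{vol}\Sigma}\Big)^{1/k}e^{-t/(64k)}\operatorname{gap}(x_0).$$
*With $2d$ preliminary LP calls in arbitrary directions, one can choose $\Sigma$ so that $e(\operatorname{vol}P/\operatorname{vol}\Sigma)^{1/k}\le6d$.*

*Proof.* Now $E=E_S$. Exchange steps leave $X(\lambda)$ unchanged. Frank–Wolfe steps cannot occur, because (7) and (8) would contradict each other. As before, (6) is preserved and $V$ grows by at least $1/64$ per iteration.

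Initially $e^V\ge k^{-k}d!\operatorname{vol}\Sigma$. The Cauchy–Binet formula and Hadamard's inequality give, at any time,
$$e^V\le d!\operatorname{vol}P\sum_{|I|=k}\prod_{i\in I}\lambda_i\le d!\operatorname{vol}P\cdot\frac{A(\lambda)^k}{k!}.$$
The rate follows from $k!\ge(k/e)^k$ and (6).

To construct $\Sigma$, start from any $v_0\in P$. For $i=1,\dots,d$, choose $q_i\neq0$ orthogonal to $v_1-v_0,\dots,v_{i-1}-v_0$. With two LP calls, find $v_i\in P$ maximizing $|\langle q_i,v_i-v_0\rangle|$, and call the maximum $r_i$. In the coordinates $\langle q_i,x-v_0\rangle$, the set $P$ lies in a box of volume $\prod_i2r_i$, and $\Sigma$ has volume $\prod_ir_i/d!$. The volume ratio is at most $2^dd!\le(2d)^k$. ∎

This variant is affine-invariant: after an affine change of variables, the same $w_i$ and $u_i$ form a frame with a different $E$.

## 4 Simplex Cutting Planes

We implement Oracle 1 by the center-of-gravity method, with an accuracy certificate in the sense of [21].

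> **Algorithm 2** (Simplex Cutting Planes)
>
> 1. Let $\bar A:=\max\{1,A(\lambda)\}$, $\alpha:=(\delta/(2\bar A^2))^2$ and $B_0:=B$.
> 2. For $j=1,\dots,\lceil3k\log(1/\alpha)\rceil$, let $\xi_j$ be the centroid of $B_{j-1}$. Return $\xi_j$ if $H(\xi_j)=0$. Otherwise put $B_j:=\{z\in B_{j-1}:\langle H(\xi_j),z-\xi_j\rangle\le0\}$.
> 3. Find a probability vector $\pi$ minimizing $\max_{z\in B}\sum_j\pi_j\langle H(\xi_j),\xi_j-z\rangle$.
> 4. Return $\xi:=\sum_j\pi_j\xi_j$.

**Lemma 4.1.** *For a normalized problem and $0<\delta\le1$, Algorithm 2 implements Oracle 1. It uses $O(k\log(2\bar A/\delta))$ evaluations of $F$, all in $\operatorname{conv}S$.*

*Proof.* We first show that $H$ is $3A^2$-Lipschitz on the ball of radius $1/8$. Write $A_\xi$ and $x_\xi$ for the mass and mean of $\lambda^\xi$. Then $|A_\xi-A_{\xi'}|\le A\|\xi-\xi'\|$, and
$$A_\xi\|x_\xi-x_{\xi'}\|=\Big\|\sum_i\lambda_i\langle u_i,\xi-\xi'\rangle(v_i-x_{\xi'})\Big\|\le A\|\xi-\xi'\| .$$
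By (1) and (2), each function $\xi\mapsto\langle\Psi(\lambda^\xi),\hat v_i\rangle$ is $3A$-Lipschitz. Up to a constant vector, $H(\xi)$ equals $\sum_i\lambda_i\langle\Psi(\lambda^\xi),\hat v_i\rangle u_i$, which proves the claim. In particular, $\|H\|\le3A^2/8$ on $B$.

By Grünbaum's theorem [10], a cut through the centroid leaves at most a fraction $1-1/e$ of the volume. So the last set $B_j$ has volume less than $\alpha^k\operatorname{vol}B$. For each $z\in B$, some point $(1-\alpha)z+\alpha z'$ with $z'\in B$ has therefore been cut off, say in step $j$. This gives
$$\langle H(\xi_j),\xi_j-z\rangle<\alpha\langle H(\xi_j),z'-z\rangle\le\alpha\bar A^2 .$$
By the minimax theorem, the optimal value in Step 3 is at most $\alpha\bar A^2$. Monotonicity then gives $\langle H(z),\xi-z\rangle\le\alpha\bar A^2$ for all $z\in B$.

Apply this to $\xi+s(z-\xi)$ with $s=\sqrt\alpha$, and use the Lipschitz bound:
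$$\langle H(\xi),\xi-z\rangle\le\frac{\alpha\bar A^2}s+3A^2s\|\xi-z\|^2\le2\bar A^2\sqrt\alpha=\delta .\qquad∎$$

### 4.1 Alternative implementations of Oracle 1

The number of LP calls does not depend on how Oracle 1 is implemented. Centroids can be avoided by using the ellipsoid method with certificates [21], at the cost of more evaluations. If $F$ is affine, its values at the active vertices determine it on $\operatorname{conv}S$, and $O(N)$ evaluations suffice in total.

## 5 Lower bounds

Throughout this section, the method has an exact LP oracle and unlimited computing power.

### 5.1 Linear programming calls

**Fact 5.1** ([22]; see also [2]). *Suppose an oracle returns the value of a convex function on $[-1,1]^n$ and a subgradient of $\ell_1$-norm at most 1. For $\varepsilon$ below an absolute constant, a deterministic method needs $\Omega(n\log(1/\varepsilon))$ queries in the worst case to find an $\varepsilon$-minimizer.*

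**Theorem 5.2.** *Let $d$ be sufficiently large and $\varepsilon\le d^{-2}$. A deterministic averaging method that reaches gap $\varepsilon M$ on all smooth convex problems over compact convex sets in $\mathbb R^d$ makes $\Omega(d\log(1/\varepsilon))$ LP calls in the worst case.*

*Proof.* Let $n:=d-1$ and $\varepsilon_0:=3\sqrt{n\varepsilon}\le3\varepsilon^{1/4}$. Let $\varphi$ be as in Fact 5.1. After one query we may assume $\varphi(0)=0$. Define
$$P:=\{(s,b):\|s\|_1\le1,\ b\ge-2,\ \langle s,y\rangle+b\le\varphi(y)\text{ for all }y\in[-1,1]^n\},$$
$$f(s,b):=-b-\min_{y\in[-1,1]^n}\Big(\langle s,y\rangle+\frac{\varepsilon_0}{2n}\|y\|^2\Big),$$
and start from $(0,-2)$.

The function $f$ is convex and does not depend on $\varphi$. Its gradient is $-(y(s),1)$, where $y(s)$ is the minimizer above, and this gradient is $(n/\varepsilon_0)$-Lipschitz. Since $P$ has diameter at most 3, we may take $M=9n/\varepsilon_0$. Then $\varepsilon M=\varepsilon_0$.

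Every admissible LP objective has the form $-(y,1)$ with $y$ in the cube. If $s$ is the oracle's subgradient at $y$, then $(s,\varphi(y)-\langle s,y\rangle)$ is an optimal answer. So one query to $\varphi$ simulates one LP call.

Suppose that $(s,b)\in P$ has gap at most $\varepsilon_0$. Then
$$\varphi(y(s))\le\langle s,y(s)\rangle+b+\varepsilon_0\le\min\varphi+\tfrac32\varepsilon_0 ,$$
and Fact 5.1 applies. ∎

### 5.2 Evaluations of the operator

**Theorem 5.3.** *For every even $n\ge4$, there are a polytope $P\subseteq\mathbb R^{3n+1}$, a random smooth convex function $f$, and a random Lipschitz monotone operator $F$, both with $M=n^{O(1)}$, such that the following hold with probability at least $1-n^{-3}$. The methods may be randomized.*

*(i) A CG method evaluates $\nabla f$ at least $n^2/8$ times before it can output $x$ with $f(x)-\min_Pf<1/(4n)$.*

*(ii) If an averaging method for $F$ outputs $x$ with $\operatorname{gap}(x)<1/2$ after $N_{\rm LP}$ LP calls and $N_F$ evaluations, then $N_{\rm LP}N_F\ge n(n-1)^2/64$.*

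On these instances VBCG makes $O(n\log n)$ LP calls and $O(n^2\log^2n)$ evaluations. Both bounds are therefore tight up to logarithms.

The vertices of our polytope lie on $n$ levels, which must be discovered in order. The LP oracle reveals the next level only for a well-balanced objective, and the balance has to be learned anew on each level.

**The polytope.** Write $x=(a,c,s,b)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times\mathbb R^n$, and let $z_j:=2(\mathbb 1-ne_j)$. Put $P:=Q\times\Delta^n$, where $Q$ is the convex hull of
$$(e_1,z_j,0)\ \ (1\le j\le n),\qquad(e_1,0,1/n),\qquad(e_i,0,0)\ \ (2\le i\le n).$$
Note that $(e_1,0,0)\in Q$ and that $\sum_jc_j=0$ on $P$.

A vertex with $a=e_i$ has *level* $i$. The method starts at a vertex of level 1. It is in *phase* $i$ while the highest level among its known vertices is $i$. The LP oracle returns an optimal vertex, with a fixed rule for ties.

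**The hidden function.** Let $\beta:=1/(16n^2)$, $R:=n^8$ and $\sigma:=\beta^2/(6R)$. For $1\le i,j\le n$, draw $Z_{ij}$ independently and uniformly from $\{0,3\sigma,\dots,3\sigma(R-1)\}\subseteq[0,\beta^2/2]$. With $t_l:=\sum_{l'\ge l}a_{l'}$, define
$$\ell_{ij}(x):=c_j+\beta\sum_{l\le i}(t_l-\beta)+Z_{ij},\qquad\phi(x):=\max_{p\in\Delta^{n^2}}\Big(\sum_{i,j}p_{ij}\ell_{ij}(x)-\frac\sigma2\|p\|^2\Big).$$
The function $\phi$ is convex, and its gradient is $n^{O(1)}$-Lipschitz.

Call the piece $(i,j)$ *active* at $x$ if $p_{ij}>0$ for the maximizer $p$, and call $i$ its level. By the optimality conditions, active pieces are within $\sigma$ of the largest piece. Deleting inactive pieces changes neither $\phi(x)$ nor $\nabla\phi(x)$. We record three properties for $x\in P$.

- **(a)** We have $\partial\phi/\partial c_j=\sum_ip_{ij}$. Also, $\partial\phi/\partial a_l=\beta\sum_{i,j}p_{ij}\min\{i,l\}$ is nondecreasing in $l$.
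- **(b)** We have $\phi\ge0$, because $\max_jc_j\ge0$ and $t_1=1$. If $c=0$, then $\phi\le2\beta n$.
- **(c)** At a point evaluated in phase $i$, no piece of level above $i$ is active. If moreover $a_i\ge2\beta$, then only pieces of level $i$ are active.

For (c), note that $\ell_{lj}-\ell_{l-1,j}$ is at most $-\beta^2/2$ when $t_l=0$, and at least $\beta^2/2$ when $t_l\ge2\beta$.

In both instances, the operator is $\nabla\phi$ plus a deterministic map.

**Lemma 5.4.** *With probability at least $1-n^{-3}$, the following holds for all $i$ and $T$: the first $T$ evaluations of phase $i$ activate at most $2T$ distinct pieces of level $i$.*

*Proof.* Fix $i$, the random bits of the method, and all $Z_{lj}$ with $l\ne i$. By (c), the run before phase $i$ does not depend on $(Z_{ij})_j$.

Suppose that the first $T$ evaluations of the phase activate exactly $r>2T$ pieces of level $i$. Write down the index of each such piece and the time of its first activation. For each evaluation that activates new pieces of level $i$, also write down $Z_{ij}$ for the smallest new $j$. Since $T<n$, there are at most $n^{2r}R^T$ such records.

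A record determines all $r$ offsets, by induction over the evaluations. The earlier answers determine the next query point. At that point, each newly active piece is within $\sigma$ of the recorded one. This fixes its offset, since the grid has spacing $3\sigma$. The answer is then obtained by deleting the pieces of level $i$ that have never been active.

Each record thus occurs with probability at most $R^{-r}$. The total for the pair $(T,r)$ is at most $n^{2r}R^{-r/2}=n^{-2r}\le n^{-6}$. There are at most $n^3$ triples $(i,T,r)$. ∎

**Lemma 5.5.** *Let an LP objective have $a$-components $g_1,\dots,g_n$, $c$-component $q\in\Delta^n$, and $s$-component $g_s$. Suppose that $g_{i+1}<\dots<g_n$ and $g_1-g_{i+1}\le2$. If an optimal vertex has level above $i$, then its level is $i+1$, and*
$$g_{i+1}\le g_i,\qquad\max_jq_j\le2/n,\qquad-g_s\le2n .$$

*Proof.* The LP separates over $Q$ and $\Delta^n$, and the first assumption gives the level. The optimal value over $Q$ is then $g_{i+1}$. Compare it with the values at $(e_i,0,0)$, $(e_1,z_j,0)$ and $(e_1,0,1/n)$, which are $g_i$, $\;g_1+2(1-nq_j)$ and $g_1+g_s/n$. ∎

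*Proof of Theorem 5.3.* Assume the event of Lemma 5.4. Let $T_i$ be the number of evaluations in phase $i$. Let $U_i$ be the number of LP calls in phase $i$, including the call that ends it.

(i) Take
$$f(x):=\phi(x)+\tfrac12\|a\|^2+2\beta\sum_ll\,a_l .$$
Suppose that the objective $\nabla f(x)$ ends phase $i$. Since $a_l=0$ for $l>i$, property (a) shows that Lemma 5.5 applies. So the next phase is $i+1$, and $g_{i+1}\le g_i$ forces $a_i\ge2\beta$.

In particular, $x$ was evaluated in phase $i$. By (c), only pieces of level $i$ are active at $x$. Since $\max_jq_j\le2/n$, at least $n/2$ of them are active. Hence $T_i\ge n/4$.

In a phase $i\le n/2$, every point of the known hull has $f\ge1/(2i)\ge1/n$ by (b). A point of $P$ with $a=\mathbb 1/n$ and $c=0$ has $f\le1/(2n)+4\beta n=3/(4n)$. So the method must complete $n/2$ phases, which takes at least $n^2/8$ evaluations.

(ii) Define
$$\chi(x):=16n^2\sum_j(b_j-1/n-s)_+^2,\qquad\omega(x):=\sum_j(b_j-1/n-s)_+,$$
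so that $\partial\chi/\partial s=-32n^2\omega$. Take $F:=\nabla\phi+\nabla\chi+W$, where $W$ has only $a$-components, given by
$$W_l(x):=\sum_{l'>l}a_{l'}-\sum_{l'<l}a_{l'}+\frac l{4n}.$$
The linear part of $W$ is skew-symmetric, so $F$ is monotone.

Suppose that a convex combination of evaluated values ends phase $i$. Denote the corresponding averages over the evaluation points by bars. By (a),
$$g_{l+1}-g_l\ge\frac1{4n}-\bar a_l-\bar a_{l+1}\qquad(1\le l<n).$$
As $\bar a_l=0$ for $l>i$, Lemma 5.5 applies. The next phase is $i+1$, and
$$\bar a_i\ge\frac1{4n},\qquad\max_jq_j\le\frac2n,\qquad\bar\omega\le\frac1{16n}. \tag{9}$$

At most $U_i$ vertices of level $i$ are known at this time. Let $I$ be the set of indices $j$ for which one of them has $b=e_j$. Since $s\le1/n$, every evaluated point satisfies
$$a_i\le\sum_{j\in I}b_j\le\frac{2U_i}n+\omega(x).$$

Next consider the evaluated points with $a_i\ge2\beta$. By (c) and Lemma 5.4, the $c$-components of their operator values are probability vectors supported on a common set of at most $2T_i$ indices. By (9), these points have total weight at most $4T_i/n$ in the combination. Therefore
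$$\frac1{4n}\le\bar a_i\le2\beta+\frac{4T_i}n\cdot\frac{2U_i}n+\frac1{16n},$$
and so $T_iU_i\ge n/64$.

Finally, let $v:=(e_n,0,0,\mathbb 1/n)\in P$, and let $x$ lie in the known hull before phase $n$. Then $\langle W(x),x-v\rangle\ge3/4$ and $\chi(v)=0$. Convexity of $\phi+\chi$ and property (b) give
$$\langle F(x),x-v\rangle\ge\tfrac34-2\beta n\ge\tfrac12 .$$
So the method must complete $n-1$ phases. By the Cauchy–Schwarz inequality,
$$N_{\rm LP}N_F\ge\Big(\sum_{i<n}\sqrt{T_iU_i}\Big)^2\ge\frac{n(n-1)^2}{64}.\qquad∎$$

## 6 Final remarks

A suitable rule for the weights removes pyramidal width, strong convexity, and even the need for an objective function from the linear convergence of conditional gradients. By Theorem 5.3, blending is also necessary for this: a CG or averaging method with $\tilde O(d)$ LP calls on all Lipschitz monotone problems must, in the worst case, make $\tilde\Omega(d)$ evaluations per call on average.

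Our bounds concern oracle calls. We have not optimized the constants and make no claim about running times in practice.

Two questions remain open. The first is whether averaging methods can attain the other points of the trade-off in Theorem 5.3(ii), such as $\tilde O(d^{3/2})$ calls of each kind. The second is whether arbitrary LP objectives, which our lower bounds do not cover, allow $\tilde O(d)$ LP calls together with $\tilde O(d)$ feasible evaluations for every Lipschitz monotone operator.

## A Properties of frames

*Proof of Lemma 2.1.* For a positive vector $w$, define
$$\Lambda(w):=\sum_i\frac{c_ic_i^\top}{w_i},\qquad\Gamma(w)_i:=\big(c_i^\top\Lambda(w)^{-1}c_i\big)^{1/2}.$$
The map $\Gamma$ preserves the coordinatewise order. It also satisfies $\Gamma(\alpha w)=\sqrt\alpha\,\Gamma(w)$ and $0<\Gamma(\mathbb 1)\le\mathbb 1$.

Hence, if $\alpha w\le\Gamma(w)\le w$, then $w':=\Gamma(w)$ satisfies $\sqrt\alpha\,w'\le\Gamma(w')\le w'$. Iterating from $w=\mathbb 1$ halves $\log(1/\alpha)$ at each step, so we reach $w$ with $e^{-\kappa/k}w\le\Gamma(w)\le w$. Put $E:=\Lambda(w)^{1/2}$ and $u_i:=E^{-1}c_i/w_i$. Then $\sum_iw_iu_iu_i^\top=I$ and $\|u_i\|=\Gamma(w)_i/w_i$, so this is a frame.

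Now take any frame and any vectors $u_i'$ of norm at most 1. We have $\sum_ic_iu_i'^\top=E\sum_iw_iu_iu_i'^\top$. The singular values of the second factor sum to at most
$$\sum_iw_i\|u_i\|\le e^{\kappa/k}\sum_iw_i\|u_i\|^2=ke^{\kappa/k}.$$
By the inequality of arithmetic and geometric means, their product is at most $e^\kappa$. ∎

*Proof of Lemma 2.2.* Let $s_i:=\langle u_i,\xi\rangle$ for $i\in J$, and $s_i:=0$ otherwise. The symmetric matrix $Y:=\sum_iw_is_iu_iu_i^\top$ has trace $\langle h,\xi\rangle$, and its eigenvalues lie in $[-\|\xi\|,\|\xi\|]$. Using $s_is_j\le(s_i^2+s_j^2)/2$ and $\sum_jw_ju_ju_j^\top=I$, we get
$$\operatorname{tr}Y^2=\sum_{i,j}w_iw_js_is_j\langle u_i,u_j\rangle^2\le\sum_iw_is_i^2\|u_i\|^2\le\|\xi\|^2 .$$
Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, it follows that
$$\log\det(I+Y)\ge\langle h,\xi\rangle-\|\xi\|^2 .$$

In the definition of $V(C')$, keep the vectors $u_i$ and assign $z/\|z\|$ to the appended vector. The resulting matrix is $E(I+Y+zz^\top/\|z\|)$, where the last term is absent if $z=0$. The matrix determinant lemma gives
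$$\det\Big(I+Y+\frac{zz^\top}{\|z\|}\Big)=\det(I+Y)\Big(1+\frac{z^\top(I+Y)^{-1}z}{\|z\|}\Big)\ge\det(I+Y)\Big(1+\frac{\|z\|}{1+\|\xi\|}\Big).$$
Together with $\log|\det E|\ge V(C)-\kappa$, this proves the claim. ∎
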